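# Nonparametric Sparsity and Computation under Dependent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection when the output depends, through a general smooth function, on $s$ out of $d$ dependent inputs. About $\log d$ samples suffice if one searches through all $d^s$ subsets. We determine exactly for which functions this search can be replaced by a linear time algorithm that works under all dependence structures. The relevant variables have a density bounded above and below. Of the irrelevant variables we ask only that each one, taken alone, has a bounded conditional density given the relevant ones.

The answer is a dichotomy. In the first case, a greedy procedure recovers the relevant set exactly from $O(\log d)$ samples, in time linear in the size of the data, under every such input distribution. In the second case, the relevant set is not identifiable over this class, and statistical query algorithms need $\Omega(d^2)$ queries even on inputs where it is identifiable.

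The first case holds for an open dense set of functions and for all convex and all multilinear functions. It requires no main effects, hierarchy or incoherence. More generally, the cost is of order $d^{m+1}$ when the maximizers of the function form a set of dimension $m$, and this exponent is optimal for statistical queries.

## 1 Introduction

In many regression problems thousands of variables are recorded and a handful matter. Once these few are known, the problem is low dimensional and classical methods apply. The difficulty is to find them, especially when the other variables are strongly correlated with them.

For linear and additive models this can be done by convex programming. Rosasco, Villa, Mosci, Santoro and Verri [20] set out to remove these structural restrictions. They call a variable relevant when the corresponding partial derivative is nonzero, and they penalize the norms of the partial derivatives. In fixed dimension, and for very general input distributions, they prove that their estimator eventually keeps all relevant variables. They leave open exact recovery, finite sample bounds logarithmic in $d$, and computation in very high dimension. They end by asking whether there is a better approach to nonparametric variable selection.

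These goals are unlikely to be attainable for every function. Smooth analogues of noisy parities cost $d^s$ statistical queries, which is no better than exhaustive search. The question is therefore *which* functions are tractable. For independent inputs this is understood [1, 13]. For dependent inputs we know of no characterization, and the existing guarantees assume that the relevant variables stand out in some way.

Our approach reads a partial derivative in the inverse direction. If $\partial f/\partial x^a\neq0$, then the value of $f$ and the other relevant variables determine $x^a$ locally. An irrelevant variable with some randomness of its own cannot be located in this way, however well it predicts the output. The cost of selection is governed by how many relevant variables have to be examined together before they can be located.

We make three contributions. First, we attach an integer $\kappa(f)$ to each function and prove that it decides both identifiability and the existence of a fast algorithm. Second, we bound $\kappa(f)$ by the geometry of $f$ and show that it is typically one. Third, in the typical case we give a rule based on ranks, with an explicit sample size and no knowledge of the noise law.

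Section 2 reviews earlier work and Section 3 summarizes the results. Section 4 contains the algorithm, the dichotomy and the lower bounds. Section 5 identifies tractable functions and gives finite sample bounds, and Section 6 lists open questions. Proofs are in the appendices.

## 2 Problem Setting and Previous Work

We observe $n$ independent pairs $(x_i,y_i)$ from a law $\rho$ on $[0,1]^d\times\mathbb R$. Coordinates are written $x^a$ and subvectors $x^A$. The basic model is
$$y=f(x^R)+\varepsilon, \tag{1}$$
where $R$ is an unknown list of $s$ variables and $\varepsilon$ is independent of $x$. The unknown function $f$ belongs to $C^1([0,1]^s)$. None of its partial derivatives vanishes identically, so the variables in $R$ are relevant in the sense of [20]. We want to recover $R$ as a set when $d$ is large.

**Linear and additive models.** The lasso and its additive versions select correctly under incoherence conditions, which limit the dependence between relevant and irrelevant variables [19, 24]. For convex $f$, an additive fit retains all relevant variables if the input density satisfies a boundary flatness condition [23].

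### 2.1 Nonparametric approaches

Outside these models we face the following question.

*For which $f$ can $R$ be recovered from $O(\log d)$ samples, in linear time, whatever the dependence among the inputs?*

Local polynomial methods [5, 16] need $d$ to be at most logarithmic in $n$. Thresholding the derivatives of a kernel estimator gives exact selection under regularity conditions tied to the $d$-dimensional kernel [11]. Comminges and Dalalyan [10] show that, for fixed $s$, the correct sample size is of order $\log d$. They explicitly set computation aside. The forward selection method of [4] allows general inputs. It assumes that every insufficient set can be improved by adding one variable, and it may return irrelevant variables.

The closest work is that of Joshi, Misiakiewicz and Srebro [13]. Extending the leap complexity of [1], they determine the statistical query complexity of selection under *product* distributions, and they show that transforming the output can lower it. Output transformations also underlie algorithms for polynomials under product or Gaussian inputs [3, 9]. Reweighted kernel machines have been analyzed in terms of the leap [25]. Boolean functions of few variables can be learned under randomly perturbed product distributions and Markov random fields [8, 14]. In our results the input distribution is unknown and unperturbed, and it may be chosen by an adversary who knows $f$.

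Studying the inputs conditionally on the output is the idea of inverse regression [12, 17]. Restricting attention to unusual outputs is also familiar [2, 9, 21]. Our addition is to compare the resulting conditional *densities* with a fixed bound, and to prove that this test is complete.

## 3 Sparsity Beyond Independent Inputs

### 3.1 Relevance and pinning

The following notion depends on $f$ alone. Throughout, $u$ is uniform on $[0,1]^s$ and $[s]=\{1,\dots,s\}$.

**Definition 1.** Let $A,B\subseteq[s]$ be disjoint, with $B\ne\emptyset$. We say that $A$ *pins* $B$ if there is no $M<\infty$ such that, almost surely, the conditional law of $u^B$ given $(u^A,f(u))$ has a density bounded by $M$. The *order* $\kappa(f)$ is the least $k$ such that every $A\subsetneq[s]$ pins some set of at most $k$ variables.

Averaging preserves a density bound. Hence, if $A$ pins $B$, so does every larger set disjoint from $B$. In particular, $\kappa(f)=1$ exactly when the variables can be listed so that each is pinned by its predecessors. We will see that $\kappa(f)\le s$ always holds.

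**Remark 1 (Comparison with main effects).** The product $\prod_a(2u^a-1)$ has no interaction of order below $s$. Yet its order is one, since its largest values force $u$ close to a vertex.

In contrast, $f(u)=\sin(2(u^1+u^2-1))$ has strong main effects and order two. Each of its level sets consists of at most two parallel segments, on which the gradient has the same norm. One of the segments projects onto an interval of length at least $1-\pi/4$. So the conditional densities of $u^1$ and $u^2$ given $f(u)$ are at most $2/(1-\pi/4)$.

### 3.2 Main results

Suppose that $x^R$ has a density bounded above and below, and that any $k$ irrelevant variables have a bounded joint density given $x^R$. The principal case is $k=1$.

1. **A dichotomy.** If $\kappa(f)\le k$, one algorithm recovers $R$ under all such input distributions with
$$n=O(\log d)\ \text{ samples and }\ O(nd^k)\ \text{ operations}.$$
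If $\kappa(f)>k$, no method recovers $R$ over this class, even from infinitely many samples (Theorem 1). When $\kappa(f)>1$, a quadratic computational barrier remains on inputs for which $R$ is identifiable (Theorem 2).

2. **The order is controlled by the extrema.** If the maximizers, or the minimizers, of $f$ form a set of Hausdorff dimension $m$, then $\kappa(f)\le\lfloor m\rfloor+1$. The order is one for generic, convex and multilinear functions (Theorem 3). For all integers $1\le m<s$, the resulting cost $d^{m+1}$ is optimal for statistical queries (Theorem 2).

3. **Explicit bounds.** If $f$ has finitely many maximizers and the noise is bounded or Gaussian, it suffices to sort the sample by $y$ and build one histogram per variable (Theorem 4). Every Lipschitz function is covered after a small random linear perturbation (Corollary 1).

## 4 Computational Analysis

### 4.1 Basic assumptions

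Fix $L\ge1$ and an integer $k\ge1$. In this section $f$ is scaled to take values in $[-1,1]$.

- **[A1]** *The vector $x^R$ has a density on $[0,1]^s$ with values in $[L^{-s},L^s]$.*
- **[A2]** *For every set $B$ of at most $k$ variables outside $R$, the conditional law of $x^B$ given $x^R$ has a density bounded by $L$.*
- **[A3]** *Given $x$, the output has law $\nu_{f(x^R)}$, where $(\nu_t)_{t\in[-1,1]}$ is a known, weakly continuous family of laws on $\mathbb R$. Its mixtures are identifiable: if a finite signed measure $\mu$ satisfies $\int\nu_t\,d\mu(t)=0$, then $\mu=0$.*

Let $\mathcal M_d(f,k,L)$ be the set of pairs $(\rho,R)$ satisfying A1–A3.

For $k=1$, assumption A2 puts no restriction on how the irrelevant variables depend on each other. They can also be much better predictors than any relevant variable. For example, each of them may equal $(1-1/L)(1+f(x^R))/2$ plus a noise uniform on $[0,1/L]$.

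Assumption A3 holds in model (1) for *every* noise law. Indeed, the characteristic function of $\varepsilon$ is nonzero near the origin. If $\int\nu_t\,d\mu(t)=0$, the Fourier transform of $\mu$ therefore vanishes near the origin, and being entire it vanishes everywhere. The assumption also holds for Poisson outputs with mean $e^t$, by the Weierstrass theorem.

### 4.2 Computing the selected set

Pinning involves conditioning on $f(x^R)$, which is not observed. The next lemma replaces this conditioning by a weighting of the observed outputs.

**Lemma 1.** *Under A3 there are continuous functions $W_1,W_2,\ldots:\mathbb R\to[-1,1]$ with the following property. The functions $\psi_j(t)=\int W_j\,d\nu_t$ are nonnegative, and their positive multiples are dense among the nonnegative functions in $C([-1,1])$.*

A dyadic box is a product of dyadic intervals, and $|I|$ denotes the volume of the box $I$. For disjoint sets of variables $A,B$ and an integer $J$, define
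$$\hat U(A,B)=\max_{j,D,I}\ \frac1n\sum_{i=1}^nW_j(y_i)\,\mathbf 1_D(x_i^A)\left(\frac{\mathbf 1_I(x_i^B)}{(2L)^{|B|}|I|}-1\right). \tag{2}$$
The maximum is over $j\le J$ and over dyadic boxes $D\subseteq[0,1]^A$ and $I\subseteq[0,1]^B$ with all sides at least $2^{-J}$. Empty products equal one, so $\hat U(A,\emptyset)=0$.

> **Algorithm 1**
>
> **Given:** $k$, $L$ and a resolution $J$.
> **Initialize:** $A=\emptyset$.
> **Repeat:** among the sets $B$ disjoint from $A$ with $|B|\le k$, find one maximizing $\hat U(A,B)$. If the maximum exceeds $3/J$, replace $A$ by $A\cup B$. Otherwise stop.
> **Return** $\hat R=A$.

The algorithm is not given $f$, $s$ or the input distribution. We count an evaluation of $W_j$ as one operation.

### 4.3 The dichotomy

**Theorem 1.** *Fix $f$, $k$ and the family $(\nu_t)$. The following are equivalent.*

1. *$\kappa(f)\le k$.*
2. *For all $L$ and $d$, the law $\rho$ determines the set $R$ within $\mathcal M_d(f,k,L)$.*
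3. *For every $L$ and every sufficiently large $J$ there is a constant $C$ with the following property. Let $d\ge s$, $0<\delta<1/2$, $(\rho,R)\in\mathcal M_d(f,k,L)$ and $n\ge C\log(d/\delta)$. Then, with probability at least $1-\delta$, Algorithm 1 returns $\hat R=R$ in at most $Cnd^k$ operations.*

For $k=1$, the theorem says that whenever selection is possible over the whole class, it is possible in a constant multiple of the time needed to read the data.

The proof shows two more things. First, the inclusion $\hat R\subseteq R$ holds for every $f$ and $J$, so a resolution that is too coarse causes no false selections. Second, the model need not hold exactly. If the data law is within total variation distance $2^{-Jk}/(4J)$ of $\rho$, each expectation in (2) moves by at most $1/(2J)$, and the conclusion holds with $4C$ in place of $C$.

### 4.4 Lower bounds on the cost

A *statistical query algorithm* with tolerance $\tau$ [15] adaptively chooses functions $\phi(x,y)$ with $|\phi|\le1$. For each it receives a number within $\tau$ of $\mathbb E_\rho\phi$. It succeeds if it returns $R$ with probability at least $2/3$, whichever valid answers it receives. A tolerance independent of $d$ is the accuracy that $O(\log d)$ samples provide for polynomially many queries. When $\kappa(f)\le k$, Algorithm 1 is such an algorithm, with $O(d^k)$ queries.

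**Theorem 2.** *Suppose that $t\mapsto\nu_t$ is continuous in total variation, as it is in (1) when $\varepsilon$ has a density. Below, $\tau>0$ is any fixed tolerance, $c>0$ does not depend on $d$, and $d$ is sufficiently large.*

*(a) If $\kappa(f)\ge2$, there is an $L$, independent of $\tau$, such that success on $\mathcal M_d(f,1,L)$ requires $cd^2$ queries. This holds even if the irrelevant variables are promised to be conditionally independent given $x^R$.*

*(b) For all integers $1\le m<s$ there is a trigonometric polynomial $f$ of $s$ variables whose maximizers form a set of dimension $m$, and for which success requires $cd^{m+1}$ queries. This holds even if $x$ is uniform on $[0,1]^d$.*

The conditionally independent models in (a) belong to $\mathcal M_d(f,s,L^s)$. By Theorem 1, $R$ can be recovered on them from $O(\log d)$ samples, so this obstruction is purely computational. Thus $\kappa(f)=1$ also characterizes linear query complexity on these identifiable models.

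**Remark 2 (Binary outputs).** Identifiability of mixtures cannot be dropped from A3. Take $y\in\{-1,1\}$ with conditional mean $\prod_{a\in R}(2x^a-1)$ and uniform inputs. The function has order one, but this is a noisy parity problem and requires $cd^s$ queries (see the end of Appendix B). With additive noise, the same regression function is handled in linear time.

## 5 Consistency for Variable Selection and Learning

### 5.1 Functions of small order

**Theorem 3.**

*(a) Every $A\subsetneq[s]$ pins its complement. Hence $\kappa(f)\le s$.*

*(b) If the set of maximizers of $f$, or the set of minimizers, has zero $k$-dimensional Hausdorff measure, then $\kappa(f)\le k$.*

*(c) If $f$ or $-f$ is convex in each variable separately, then $\kappa(f)=1$.*

*(d) $\kappa(f)=1$ on an open dense subset of $C^2([0,1]^s)$.*

The four synthetic models in Table 1 of [20] all have order one. Three are separately convex, and the radial model has a unique minimizer.

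### 5.2 Selection with explicit constants

The constant in Theorem 1 comes from a density argument. In the generic case a simpler rule has explicit constants and does not use the noise law. Put $\ell=\log(2n^2d/\delta)$.

> **Algorithm 2**
>
> **Given:** $L$ and $\delta$.
> Sort the sample by decreasing $y$, breaking ties by index.
> **Select** the variable $a$ if, for some $m\le n$ and some dyadic interval $I$ with $|I|\ge1/n$, more than $2Lm|I|+\ell$ of the first $m$ points have $x^a\in I$.

A count can first exceed its threshold only at a moment when it increases, and each point lies in $O(\log n)$ of the intervals. The running time is therefore $O(nd\log n)$.

**Theorem 4.** *Assume model (1) with $f$ continuous, together with A1 and A2 for $k=1$. For every $n$, Algorithm 2 satisfies $\hat R\subseteq R$ with probability at least $1-\delta$.*

*Let $f^*=\max f$ and $\Delta>0$. Suppose that each coordinate projection of $\{f\ge f^*-\Delta\}$ is covered by $q$ dyadic intervals of length $r$, where $qr\le1/(32L)$. Put $v=L^{-s}\operatorname{vol}\{f\ge f^*-\Delta/2\}$, and let $z$ satisfy*
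$$P(\varepsilon>z)>0,\qquad P(\varepsilon>z+\Delta/2)\le \tfrac v2\,P(\varepsilon>z). \tag{3}$$
*If*
$$n\ge\max\left\{\frac1r,\ \frac{16\,q\,\ell}{v\,P(\varepsilon>z)}\right\},$$
*then $\hat R=R$ with probability at least $1-2\delta$.*

Suitable $\Delta,q,r$ exist whenever $f$ has finitely many maximizers. For noise with essential supremum $b<\infty$, condition (3) holds with $z=b-\Delta/2$. For $N(0,\sigma^2)$ noise it holds with $z=2\sigma^2\Delta^{-1}\log(2/v)$, because $P(\varepsilon>z+h)\le e^{-zh/\sigma^2}P(\varepsilon>z)$ for $z,h\ge0$.

**Corollary 1.** *Let $f_0$ be $G$-Lipschitz for the sup norm on $[0,1]^s$. Let $f=f_0+\langle\theta,\cdot\rangle$, with $\theta$ uniform on $[-\lambda,\lambda]^s$, and let $0<\eta<1$. With probability at least $1-\eta$ over $\theta$, the covering hypothesis of Theorem 4 holds with*
$$\Delta=\lambda\Big(\frac{\eta}{256\,sL}\Big)^2,\qquad q=2,\qquad \frac1r\le128L,\qquad v\ge\Big(\frac{\Delta}{2L(G+s\lambda)}\Big)^s.$$

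For instance, suppose $G,\lambda\le1$ and the noise is uniform on $[-1,1]$. Then exact selection holds once
$$n\ge\Big(\frac{2sL}{\lambda\eta}\Big)^{Cs}\log\frac{nd}{\delta},$$
with $C$ an absolute constant. The good event for $\theta$ does not involve the input distribution, which may therefore be chosen after $\theta$.

### 5.3 Learning rates and sparsity

Consider model (1) with centered noise, under A1–A3 and with $\kappa(f)\le k$. Use $n$ samples for Algorithm 1. Then use $n$ further samples to fit any estimator with values in $[-1,1]$ on the selected variables. By Theorem 1, its expected squared error exceeds that of the same estimator with $R$ known by at most $8de^{-n/C}$.

In particular, for Gaussian noise and Hölder smoothness $\alpha$, we obtain the $s$-dimensional minimax rate $n^{-2\alpha/(2\alpha+s)}$ [22] whenever $\log d\le n/(2C)$. For functions of order one, the additional computation is linear in the size of the data.

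## 6 Discussion

The goals set in [20] were exact selection, a sample size logarithmic in $d$, and scalable computation, without additivity and for general inputs. Over the class considered here, the three can be met together precisely for the functions of order one, and these include a generic smooth function. Our estimator is not the derivative penalty of [20], about which we make no new claim. Several questions remain.

- The constants can be very large, particularly with Gaussian noise, and we have not tested the algorithms empirically. Their optimal dependence on $s$, $L$ and the noise is unknown.
- On conditionally independent irrelevant variables, the query exponent equals $\kappa(f)$ when $\kappa(f)=2$, and for the functions of Theorem 2(b). We do not prove this for all functions of higher order. Our computational lower bounds concern statistical queries of fixed tolerance.
- Discrete or unbounded inputs need a different treatment. Theorem 3(c), for example, uses the boundary of the cube.

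## Appendix A. Weighting Functions and Pinned Sets

**Proof of Lemma 1.** Consider the functions $t\mapsto\int W\,d\nu_t$, with $W$ bounded and continuous. They form a subspace of $C([-1,1])$. A signed measure $\mu$ annihilating this subspace satisfies $\int\nu_t\,d\mu(t)=0$, so $\mu=0$. By the Hahn–Banach theorem the subspace is dense.

If $\psi\ge0$ is continuous, any approximation of $\psi+\eta$ to within $\eta$ is nonnegative. So the nonnegative members of the subspace are dense among the nonnegative continuous functions. Choose a countable dense family of them, and rescale each $W$ so that $|W|\le1$. ∎

**Lemma 2.** *If $A$ pins $B$, then for every $M$ there are an index $j$ and dyadic boxes $D,I$ such that*
$$\mathbb E\big[\psi_j(f(u))\,\mathbf 1_D(u^A)\,(\mathbf 1_I(u^B)-M|I|)\big]>0.$$

**Proof.** Suppose that all these expectations are nonpositive. By Lemma 1, this remains true when $\psi_j$ is replaced by any nonnegative continuous $\psi$. Every nonnegative continuous function on $[0,1]^A\times[-1,1]$ is a uniform limit of sums of products $\mathbf 1_D\psi$. It follows that
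$$P(u^B\in I\mid u^A,f(u))\le M|I|$$
almost surely, simultaneously for the countably many dyadic boxes $I$. The conditional law then has a density bounded by $M$, so $A$ does not pin $B$. ∎

## Appendix B. Proofs of Section 4

### Proof of Theorem 1

**(1) implies (3).** Let $U(A,B)$ be defined as in (2), with expectations in place of averages. By A3,
$$U(A,B)=\max_{j,D,I}\ \left\{\frac{\mathbb E[w\,\mathbf 1_I(x^B)]}{(2L)^{|B|}|I|}-\mathbb Ew\right\},\qquad w=\psi_j(f(x^R))\,\mathbf 1_D(x^A).$$
When $A\subseteq R$, the weight $w$ is a nonnegative function of $x^R$.

*Concentration.* The number of averages in (2) with $A\subseteq R$ and $|B|\le k$ is at most
$$N_0=2^s\,J\,2^{(J+1)(s+k)}(d+1)^k.$$
Each summand has modulus at most $2^{Jk}$. Suppose that $n\ge2J^24^{Jk}\log(2N_0/\delta)$, which follows from $n\ge C\log(d/\delta)$ for a suitable $C$. By Hoeffding's inequality, with probability at least $1-\delta$,
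$$|\hat U(A,B)-U(A,B)|\le1/J\qquad\text{for all }A\subseteq R,\ |B|\le k. \tag{4}$$
We work on this event.

*No irrelevant variable is selected.* Let $A\subseteq R$, and let $B$ be disjoint from $A$ with $|B|\le k$. Write $B_1=B\cap R$ and $B_2=B\setminus R$, and suppose that $B_2\ne\emptyset$. For a box $I=I_1\times I_2$, conditioning on $x^R$ and using A2 gives
$$\mathbb E[w\,\mathbf 1_I(x^B)]\le L|I_2|\ \mathbb E[w\,\mathbf 1_{I_1}(x^{B_1})].$$
Since $L/(2L)^{|B_2|}\le1/2$ and $\mathbb Ew\ge0$, we obtain
$$U(A,B)\le\tfrac12\,U(A,B_1).$$
This includes the case $B_1=\emptyset$. If $B$ maximizes $\hat U(A,\cdot)$, then (4) yields
$$\hat U(A,B)\le\tfrac12\hat U(A,B_1)+\tfrac3{2J}\le\tfrac12\hat U(A,B)+\tfrac3{2J}.$$
So $\hat U(A,B)\le3/J$, and $B$ is not added. By induction, $A\subseteq R$ throughout the run. This step does not use the hypothesis on $\kappa(f)$.

*Every relevant variable is selected.* Identify $R$ with $[s]$. For each $A\subsetneq R$, choose a set $B$ pinned by $A$ with $|B|\le k$. Lemma 2, with $M=L^{2s}(2L)^k$, gives $j,D,I$ such that under the uniform law
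$$\gamma_A:=\frac{\mathbb E[w(u)\mathbf 1_I(u^B)]}{M|I|}-\mathbb Ew(u)>0.$$
These choices do not depend on $d$ or $\rho$. If $J$ is large enough for them to appear in (2), then A1 gives
$$U(A,B)\ge\frac{L^{-s}\,\mathbb E[w(u)\mathbf 1_I(u^B)]}{(2L)^k|I|}-L^s\,\mathbb Ew(u)=L^s\gamma_A\ge\gamma_A.$$
Require also that $J>4/\min_A\gamma_A$. Then $\hat U(A,B)>3/J$, so the algorithm cannot stop at a proper subset of $R$.

There are at most $s+1$ rounds, and each computes $O(d^k)$ averages of $n$ terms. This proves (3).

**(3) implies (2).** Take $\delta=1/3$. On data from one law $\rho$, the algorithm cannot return each of two different sets with probability at least $2/3$.

**(2) implies (1).** We use a conditional copy of the relevant variables, in the spirit of knockoffs [7]. Suppose that $\kappa(f)>k$. Then some $A\subsetneq[s]$ pins no set of at most $k$ variables. Let $L\ge1$ be a common bound for the corresponding conditional densities, and put $S=[s]\setminus A$.

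Given $u$, draw $\tilde u^S$ from the conditional law of $u^S$ given $(u^A,f(u))$. Set $x=(u^A,u^S,\tilde u^S)$ and draw $y$ from $\nu_{f(u)}$. Then A1–A3 hold with $R$ the positions of $(u^A,u^S)$.

Now $u^S$ and $\tilde u^S$ are exchangeable given $(u^A,f(u))$, and $f(u^A,\tilde u^S)=f(u)$ almost surely. Hence the same law also satisfies A1–A3 with $R$ the positions of $(u^A,\tilde u^S)$. This contradicts (2). ∎

### Proof of Theorem 2

We use the orthogonality argument of [6], in the form developed for product distributions in [13]. Here it is applied conditionally on a latent variable.

Let $V$ be a random variable, and let $\xi\in[0,1]^S$ have a conditional density given $V$, with marginals $p_a(\cdot\mid V)$. Consider an array $Z=(Z_{a,i})_{a\in S,\,i\le N}$. Under $Q_0$, its entries are independent given $V$, and $Z_{a,i}$ has density $p_a(\cdot\mid V)$. For $\pi\in[N]^S$, write $Z_\pi=(Z_{a,\pi_a})_{a\in S}$. The law $Q_\pi$ is obtained from $Q_0$ by redrawing $Z_\pi$ from the conditional law of $\xi$ given $V$.

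**Lemma 3.** *Let $2\le k\le|S|$, and suppose that any $k-1$ coordinates of $\xi$ are independent given $V$. For every $\tau>0$ there is a constant $C_\tau$, independent of $N$, with the following property. For every $\phi(V,Z)$ with $|\phi|\le1$, the fraction of $\pi$ such that $|Q_\pi\phi-Q_0\phi|>\tau$ is at most $C_\tau N^{-k}$.*

**Proof.** Let $\mu$ be the law of $(V,Z_\pi)$ under $Q_0$, which does not depend on $\pi$. A law with a Lebesgue density is absolutely continuous with respect to the product of its marginals. So $(V,\xi)$ has a density $\Lambda\in L^1(\mu)$, and $dQ_\pi/dQ_0=\Lambda(V,Z_\pi)$.

For $g\in L^1(\mu)$ and $B\subseteq S$, define the Hoeffding component
$$g_B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,\mathbb E_\mu[g\mid V,\xi^{B'}].$$
Then $g=\sum_Bg_B$ and $\|g_B\|_1\le2^{|B|}\|g\|_1$. Moreover, $g_B$ integrates to zero in each coordinate of $B$. The independence hypothesis gives $\Lambda_\emptyset=1$ and $\Lambda_B=0$ for $1\le|B|<k$.

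Choose a bounded $g$ with $\|\Lambda-g\|_1\le3^{-|S|}\tau/2$. Then
$$|Q_\pi\phi-Q_0\phi|\le\frac\tau2+\sum_{|B|\ge k}|c_B(\pi)|,\qquad c_B(\pi)=Q_0\big[\phi\,g_B(V,Z_\pi)\big].$$
For fixed $B$, the function $g_B(V,Z_\pi)$ depends only on the restriction of $\pi$ to $B$. Different restrictions give orthogonal functions in $L^2(Q_0)$, as one sees by integrating an entry that occurs in only one of them. By Bessel's inequality, the mean of $c_B(\pi)^2$ over $\pi$ is at most $\|g_B\|_2^2N^{-|B|}$. Markov's inequality and a union bound over $B$ finish the proof. ∎

**The common construction.** Fix $A\subsetneq[s]$ and put $S=[s]\setminus A$. Choose $h>0$ such that $|\int\phi\,d(\nu_t-\nu_{t'})|\le\tau/2$ whenever $|t-t'|\le h$ and $|\phi|\le1$. Let $\bar f$ be $f$ rounded to a finite grid in $[-1,1]$ of mesh at most $h$. Put
$$V=(u^A,\bar f(u)),\qquad \xi=u^S,\qquad N=\lfloor(d-|A|)/|S|\rfloor.$$
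Since $\bar f$ takes finitely many values, $\xi$ has a conditional density given $V$.

Define $\rho_\pi$ as follows. The input consists of $u^A$, the array $Z$, and independent uniform variables in any remaining positions. We set $Z_\pi=u^S$. Given $u$, the other entries of $Z$ are independent with densities $p_a(\cdot\mid V)$. The output has law $\nu_{f(u)}$. Different values of $\pi$ give different relevant sets.

For a query $\phi$, let $\tilde\phi(V,Z)$ be its average over the remaining uniform variables and over $y\sim\nu_{\bar f(u)}$. By the choice of $h$,
$$|\mathbb E_{\rho_\pi}\phi-Q_\pi\tilde\phi|\le\tau/2.$$
Let the oracle answer $Q_0\tilde\phi$ whenever this answer is valid.

Suppose that Lemma 3 applies with some $k$. Fix the internal randomness of an algorithm making $T$ queries, and run it on the answers $Q_0\tilde\phi$. This run is also its run under $\rho_\pi$, except for a fraction at most $TC_{\tau/2}N^{-k}$ of the values of $\pi$. Its output is correct for at most one $\pi$. Averaged over $\pi$ and over the internal randomness, the success probability is therefore at most
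$$TC_{\tau/2}N^{-k}+N^{-|S|}.$$
So success requires $T\ge cd^k$ for large $d$.

**Part (a).** Choose $A\subsetneq[s]$ pinning no single variable, and let $L\ge1$ be a common density bound. By Theorem 3(a), $|S|\ge2$. Since $V$ is a function of $(u^A,f(u))$, we have $p_a\le L$ for every $h$. Thus $\rho_\pi$ satisfies A1–A3 with this $L$ and with A2 imposed on single variables. Its irrelevant variables are conditionally independent given the relevant ones. The independence hypothesis of Lemma 3 is vacuous for $k=2$, so the lemma applies and gives $cd^2$.

**Part (b).** Use the finite differences of order $m$:
$$\varphi_j(u)=\sum_{i=0}^m(-1)^i\binom mi u^{j+i},\qquad f(u)=\frac1{s-m}\sum_{j=1}^{s-m}\cos\big(2\pi\varphi_j(u)\big).$$
The linear forms $\varphi_j$ are independent and every variable occurs in one of them, so every variable is relevant. The maximizers are the points where all the $\varphi_j$ are integers, and they form a set of dimension $m$.

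View $f$ as a function on the torus $(\mathbb R/\mathbb Z)^s$. It is invariant under translation by $(P(1),\dots,P(s))$ for every real polynomial $P$ of degree less than $m$. By interpolation, such a translation can shift any $m$ coordinates by arbitrary amounts. Hence any $m$ coordinates of $u$ are independent and uniform given $\bar f(u)$.

Take $A=\emptyset$. Then $p_a\equiv1$, so the input is uniform on $[0,1]^d$, and Lemma 3 applies with $k=m+1$. ∎

For Remark 2, let $s\ge2$ and take $V=y$ and $\xi=u$. The conditional density of $\xi$ is $1+y\prod_a(2u^a-1)$, under which any $s-1$ coordinates are independent and uniform. Lemma 3 with $k=s$ and the same oracle argument give the bound $cd^s$.

## Appendix C. Proofs of Section 5

### Proof of Theorem 3

**(a)** Put $S=[s]\setminus A$ and fix $a\in S$. The set $O=\{\partial f/\partial u^a\ne0\}$ is nonempty and relatively open, so $P(u\in O)>0$.

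For any $v$ and $c$, consider the set $\{w:(v,w)\in O,\ f(v,w)=c\}$. It meets each line parallel to the $a$-th axis in isolated points, so it is Lebesgue null. If $u^S$ had a conditional density given $(u^A,f(u))$, we would get $P(u\in O)=0$. Hence $A$ pins $S$.

**(b)** Replacing $f$ by $-f$ if necessary, consider the maximizers. Let $|B|=k$, and let $E_\Delta$ be the projection of $\{f\ge f^*-\Delta\}$ on $[0,1]^B$. By compactness, as $\Delta\downarrow0$ these sets decrease to the projection of the set of maximizers. That projection is Lebesgue null, because projections do not increase Hausdorff measure. So $\operatorname{vol}E_\Delta\to0$.

The event $\{f(u)\ge f^*-\Delta\}$ has positive probability, and on it $u^B\in E_\Delta$. A bound $M$ on the density of $u^B$ given $f(u)$ would give $1\le M\operatorname{vol}E_\Delta$ for every $\Delta>0$, which is impossible. Thus $B$ is pinned by $\emptyset$, and hence by every set disjoint from $B$.

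Now let $A\subsetneq[s]$. If at least $k$ variables lie outside $A$, then $A$ pins any $k$ of them. Otherwise $A$ pins its complement, by (a).

**(c)** Suppose that $f$ is separately convex. A convex function on an interval that attains its maximum at an interior point is constant. Changing one coordinate at a time shows that the same holds for a continuous, separately convex function on a cube.

Let $A\subsetneq[s]$ and $S=[s]\setminus A$. Choose $v_0$ such that $f(v_0,\cdot)$ is not constant, and let $c_0$ be its maximum. This maximum is attained only on the boundary of $[0,1]^S$. Fix $0<\eta<1/2$. By continuity there are $\Delta>0$ and a neighborhood $O$ of $v_0$ such that
$$f\le c_0-\Delta\quad\text{on } O\times[\eta,1-\eta]^S.$$

The event $\{u^A\in O,\ f(u)>c_0-\Delta\}$ has positive probability and is determined by $(u^A,f(u))$. On this event, some coordinate in $S$ lies within $\eta$ of $0$ or $1$. If $A$ pinned no single variable, a common density bound $M$ would give $1\le2\eta sM$ for all $\eta$. This is impossible.

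**(d)** Call $f\in C^2$ regular if, on each closed face $F$ of the cube of positive dimension, the Hessian of $f|_F$ is nonsingular wherever the gradient of $f|_F$ vanishes. By compactness this is an open condition. Sard's theorem, applied to the $C^1$ maps $\nabla(f|_F)$ between spaces of equal dimension, shows that $f+\langle\theta,\cdot\rangle$ is regular for almost every $\theta$. So the regular functions are also dense.

A regular function has finitely many critical points on each face. Each maximizer is a vertex or a critical point on some face, so there are finitely many maximizers. In particular, no partial derivative vanishes identically, and (b) applies with $k=1$. ∎

### Proof of Theorem 4

*Irrelevant variables.* Let $a\notin R$ and condition on all the pairs $(x_i^R,y_i)$. This fixes the ordering, and the values $x_i^a$ are independent with densities at most $L$. For given $m$ and $I$, let $H$ be the count used by the algorithm. Then $\mathbb Ee^H\le\exp((e-1)Lm|I|)$, so
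$$P(H>2Lm|I|+\ell)\le e^{-\ell}.$$
There are at most $2n^2d$ triples $(a,m,I)$. Hence $\hat R\subseteq R$ with probability at least $1-\delta$.

*Relevant variables.* Put $t=f^*-\Delta/2+z$ and $\beta=P(y>t)$. By A1, $\beta\ge vP(\varepsilon>z)$. By (3),
$$P\big(f(x^R)<f^*-\Delta,\ y>t\big)\le P(\varepsilon>z+\Delta/2)\le\beta/2.$$
For each $a\in R$, one of the $q$ covering intervals $I$ therefore satisfies
$$\beta_a:=P(y>t,\ x^a\in I)\ge\frac{\beta}{2q}\ge16Lr\beta.$$
The hypothesis on $n$ gives $n\beta\ge n\beta_a\ge8\ell$.

Let $m$ be the number of outputs exceeding $t$. These are the first $m$ points in the ordering. By Chernoff's bounds, except with probability
$$e^{-n\beta/3}+e^{-n\beta_a/8}\le2e^{-\ell},$$
we have $m\le2n\beta$, and at least $n\beta_a/2$ of these points have $x^a\in I$. The threshold then satisfies
$$2Lmr+\ell\le4Lrn\beta+\ell\le\frac{n\beta_a}4+\frac{n\beta_a}8<\frac{n\beta_a}2.$$
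Since $r\ge1/n$, the algorithm examines $I$, and it selects $a$. The total failure probability over $a\in R$ is at most $2se^{-\ell}\le\delta$. ∎

### Proof of Corollary 1

The argument is a continuous form of the isolation lemma [18]. Let
$$h(\theta)=\max_u\{f_0(u)+\langle\theta,u\rangle\},$$
and let $\omega_a$ be the diameter of the $a$-th coordinate projection of $\{f\ge f^*-\Delta\}$. For $u$ in this set and $t>0$, we have $h(\theta\pm te_a)\ge h(\theta)-\Delta\pm tu^a$. Consequently,
$$t\,\omega_a\le h(\theta+te_a)+h(\theta-te_a)-2h(\theta)+2\Delta.$$

Fix the other coordinates of $\theta$ and write $g(\theta^a)=h(\theta+te_a)-h(\theta)$. Then $0\le g\le t$, and the second difference above equals $g(\theta^a)-g(\theta^a-t)$. Its integral over $[-\lambda,\lambda]$ is
$$\int_{\lambda-t}^{\lambda}g-\int_{-\lambda-t}^{-\lambda}g\le t^2.$$
Thus $\mathbb E\omega_a\le t/(2\lambda)+2\Delta/t$. Taking $t=2\sqrt{\lambda\Delta}$ gives $\mathbb E\omega_a\le2\sqrt{\Delta/\lambda}$.

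By Markov's inequality and the choice of $\Delta$, with probability at least $1-\eta$ all the $\omega_a$ are at most $1/(128L)$. Let $r$ be the power of two in the interval $(1/(128L),\,1/(64L)]$. Each projection is then covered by two dyadic intervals of length $r$.

Finally, $f$ is $(G+s\lambda)$-Lipschitz. So $\{f\ge f^*-\Delta/2\}$ contains a cube of side $\Delta/(2(G+s\lambda))$, which gives the bound on $v$. ∎
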